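# Minimax-Optimal Equilibrium Learning under Shared Reward in Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax sample complexity of learning a Nash equilibrium in a cooperative Markov game. In such a game, $n$ agents with $A$ actions each move through $S$ states for $H$ steps and share one reward. How many episodes does it take to find a policy from which no agent can gain more than $\varepsilon$? Coordinate ascent uses $\tilde O(nH^4SA/\varepsilon^3)$ episodes, and the accompanying lower bound grows only as $\varepsilon^{-2}$. We prove that the answer is $\tilde\Theta(H^4SA/\varepsilon^3)$ once $\varepsilon$ is below an inverse-polynomial threshold and $n$ is at least polylogarithmic. The number of agents enters only through logarithms, and no simulator or coverage assumption is needed. The algorithm lets one agent deviate per episode and averages that deviation into the agent's policy, which keeps all recent data on-policy for everyone. It also learns every Markov potential game with potential range $\Phi$ from $\tilde O(\Phi H^3S^2A/\varepsilon^3)$ episodes.

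## 1 Introduction

A team of agents trained on one reward can rarely afford to find the best joint policy, because there are $A^n$ joint actions. The usual target is an approximate *Nash equilibrium*: a policy that no single agent can improve by more than $\varepsilon$.

The natural method is *coordinate ascent*. Each agent in turn learns a best response, and one that gains adopts it. Song, Mei and Bai [1] showed that this takes $\tilde O(nH^4SA/\varepsilon^3)$ episodes. The bound has three factors: $H^3SA/\varepsilon^2$ for one best response, $n$ for asking every agent, and $H/\varepsilon$ for the number of improvements. Their lower bound is of order $\varepsilon^{-2}$, which left the minimax rate open.

We show that the second factor can be removed and that the product of the other two cannot. Our contributions are:

1. **Data reuse.** If each deviation is averaged into the deviator's policy, the pooled data follow the current product policy (Lemma 1). Exploration then costs the whole team what it costs one agent (Lemma 2).
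2. **Upper bound.** Cooperative games need $\tilde O(H^4SA/\varepsilon^3)$ episodes, plus a term independent of $\varepsilon$ (Theorem 1). The dependence on $S$ is linear because shared value functions move too slowly to overfit the data (Lemma 6).
3. **Potential games.** The same algorithm replaces $nA$ by $A$ in every Markov potential game, at the price of one more factor of $S$ (Theorem 1).
4. **Lower bound.** Every learner needs $\tilde\Omega(H^4SA/\varepsilon^3)$ episodes, even with $O(\log^2(H/\varepsilon))$ agents and randomized output policies (Theorem 2).

**Roadmap.** Section 3 defines the problem; Section 4 gives the algorithm and its two exact identities; Section 5 bounds its sample complexity; Section 6 gives the matching lower bound.

## 2 Related Work

**Markov potential games.** The closest work is [1], whose algorithm uses $\tilde O(\Phi H^3S\sum_iA_i/\varepsilon^3)$ episodes and returns a deterministic policy. Like ours, it coordinates the agents. Independent gradient methods avoid coordination, with sample bounds of order $\varepsilon^{-6}$ or $\varepsilon^{-5}$ that grow polynomially in $n$ and in a distribution-mismatch coefficient [2–4]. Recent work treats approximate potentials [5]. Given exact action values, the iteration count can scale as $\sqrt n$ [6]. For correlated equilibria, sample bounds that depend on $\max_iA_i$ are known [1, 7].

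**Optimism and averaging.** Our update is an asynchronous form of fictitious play [8]. The planner and the total-variance argument follow UCBVI [9], with an inverse-count bonus as in [10, 11]. Splitting a value function into a predictable part and a small remainder is the idea behind reference-advantage decompositions [12].

**Lower bounds.** Babichenko and Rubinstein [13] prove communication lower bounds for high-accuracy mixed equilibria of potential games. Instances that must be uncovered one link at a time come from nonconvex optimization [14], and placing a hard problem at every state and step is standard for MDPs [15]. To combine these, we need a long chain that is operated by few agents and has no mixed equilibrium before its end.

## 3 Markov Games, Shared Reward, and Equilibria

**Notation.** We write $\lesssim$ and $O(\cdot)$ for bounds up to a universal constant. Tildes also hide powers of $\log(nSAH\Phi/\varepsilon)$. Proofs are deferred to Appendix A.

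A *node* $x=(h,s)$ is a step $h\in[H]$ together with a state $s\in[S]$. Each episode starts at a fixed node $x_1$. At node $x$ the agents choose a joint action in $[A]^n$, where $A\ge2$. Rewards $r\in[0,1]^n$ and the next node $x'$ are then drawn from an unknown law that depends on $x$ and the joint action. The learner picks the policy for each episode and observes the trajectory.

Policies are Markov and independent across agents: $\pi(\cdot\mid x)=\bigotimes_i\pi_i(\cdot\mid x)$. Let $V_i^\pi(x)$ be agent $i$'s expected remaining reward, which is zero after step $H$. Let $\rho^\pi(x)$ be the probability of visiting $x$. Define
$$
\operatorname{gap}(\pi):=\max_i\max_{\nu}\;V_i^{\nu,\pi_{-i}}(x_1)-V_i^\pi(x_1).
$$
The policy is an *$\varepsilon$-equilibrium* if $\operatorname{gap}(\pi)\le\varepsilon$.

In a *Markov potential game* [1] there is a function $\varphi$ from policies to $[0,\Phi]$, with $\Phi\ge1$, such that
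$$
V_i^{\nu,\pi_{-i}}(x_1)-V_i^\pi(x_1)=\varphi(\nu,\pi_{-i})-\varphi(\pi)\qquad\text{for all }i,\nu,\pi.
$$
The game is *cooperative* if $r_1=\dots=r_n$. The common value is then a potential, with $\Phi=H$.

Let $P_i^\pi(x,a)$ be the law of $(r,x')$ when agent $i$ plays $a$ at $x$ and the others follow $\pi$. We write $Pf$ for the mean of $f$ under $P$. The *advantage* is $\mathrm{Adv}_i^\pi(x,a):=P_i^\pi(x,a)[r_i+V_i^\pi]-V_i^\pi(x)$. The performance-difference identity [16] states that from any node $y$,
$$
V_i^{\nu,\pi_{-i}}(y)-V_i^\pi(y)=\mathbb E^{\nu,\pi_{-i}}_y\sum_h\mathrm{Adv}_i^\pi(x_h,a_{h,i}).\tag{1}
$$

## 4 Reusing Episodes across Agents

When one agent changes its policy, every other agent faces a new environment. Algorithm 1 matches each change to the episode that produced it, so that the old data stay usable.

Let $\kappa=1$ for cooperative games and $\kappa=S$ for general potential games. For $\varepsilon\in(0,1/2)$, set
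$$
L=\log\frac{nSAH\Phi}{\varepsilon},\qquad \beta=\frac{\kappa LH^2}{\varepsilon},\qquad K=\Big\lceil\frac{\beta SAHL}{\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac\Phi\varepsilon\Big\rceil .
$$

> **Algorithm 1 (Optimistic fictitious play).** Start from the uniform policy $\pi$. Run $J$ epochs, each as follows.
>
> 1. Discard all data and set $N(x)=1$ at every node. Play $K$ episodes of $\pi$, adding one to $N(x)$ at each visit.
> 2. Repeat the following $K$ times.
>    - For each agent $i$, put $m_i(x,a)=N(x)\pi_i(a\mid x)$. Let $\hat P_i(x,a)$ be the empirical law of $(r,x')$ over this epoch's visits to $x$ in which $i$ played $a$ (arbitrary if there are none). Let $\bar G_i$ be $i$'s average return in this epoch.
>    - Compute, backward in $h$,
> $$\bar Q_i(x,a)=\min\Big\{H-h+1,\ \hat P_i(x,a)[r_i+\bar V_i]+\frac{\beta}{m_i(x,a)}\Big\},\qquad \bar V_i(x)=\max_a\bar Q_i(x,a).$$
>    - Choose $i$ maximizing $\bar V_i(x_1)-\bar G_i$, and let $\nu$ be greedy for $\bar Q_i$. Play one *deviation episode* of $(\nu,\pi_{-i})$.
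>    - At each visited node $x$, replace $\pi_i(a\mid x)$ by $\dfrac{N(x)\pi_i(a\mid x)+\mathbf 1\{a=\nu(x)\}}{N(x)+1}$, then add one to $N(x)$.
>
> Return the policy $\pi$ held just before a uniformly random deviation episode.

Within an epoch, episodes are numbered $0,\dots,2K-1$. We write $\pi_t$ and $N_t$ for the values after $t$ episodes, so $\pi_0=\dots=\pi_K$. Let $\sigma_t$ be the joint policy played in episode $t$. For $t\ge K$, let $i_t$ be the deviator and $\nu_t$ its policy.

**Lemma 1 (The pooled data are on-policy).** *For every node $x$ and every $t$, as measures on joint actions,*
$$
\pi_0(\cdot\mid x)+\sum_{\tau<t}\mathbf 1\{\text{episode }\tau\text{ visits }x\}\,\sigma_\tau(\cdot\mid x)=N_t(x)\,\pi_t(\cdot\mid x).
$$

**Example: two agents at one node.** Take two actions each, uniform policies, and $N=4$. Agent 1 deviates to the first row, and then agent 2 deviates to the second column. The accumulated mass on joint actions is
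$$
\begin{pmatrix}1&1\\1&1\end{pmatrix}\to\begin{pmatrix}1.5&1.5\\1&1\end{pmatrix}\to\begin{pmatrix}1.5&2.1\\1&1.4\end{pmatrix}.
$$
Each matrix has rank one, and its factors are the current policies. Both agents can therefore evaluate their actions on the whole sample.

**Lemma 2 (One exploration budget for all agents).** *Sum over every step of all $JK$ deviation episodes, with $m$ the deviator's count $m_{i_t}(x_h,\nu_t(x_h))$ before the update. Then*
$$
\sum\log(1+1/m)\le J\,SAH\log(2K+1).
$$

The right-hand side does not involve $n$, although the deviator may change in every episode.

## 5 Sample Complexity

**Theorem 1 (Upper bound).** *There is a universal constant $c_0$ such that, if $\varepsilon\le(SAHL)^{-c_0}$, Algorithm 1 plays $O(\kappa\Phi H^3SAL^2/\varepsilon^3)$ episodes and its output satisfies $\mathbb E\operatorname{gap}(\pi)\lesssim\varepsilon$.*

We assume this condition on $\varepsilon$ for the rest of the section. The symbol $\mathrm{poly}$ stands for a factor of at most $(SAHL)^c$, with $c$ universal. We choose $c_0$ last, so that each factor $\mathrm{poly}\cdot\varepsilon^{1/8}$ below is as small a constant as needed. Note that $\beta\ge1/\varepsilon$ and $H^3SL/\varepsilon^2\le K\le\mathrm{poly}/\varepsilon^2$.

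The estimates hold on an event $\Omega$ of probability at least $1-\varepsilon^2$, defined in Appendix A.3. The first says that the data track the values and visitation probabilities of the current policy.

**Lemma 3 (Returns and visits).** *On $\Omega$, for $K\le t\le2K$, every agent $i$ and every node $y$,*
$$
|\bar G_i-V_i^{\pi_t}(x_1)|\lesssim\varepsilon,\qquad |t\rho^{\pi_t}(y)-N_t(y)|\lesssim\sqrt{SHL\,N_t(y)}+SHL .
$$

Writing $\rho=\rho^{\pi_t}(y)$ and $N=N_t(y)\ge1$, it follows that
$$
\Big|\frac{t\rho}{N}-1\Big|\le\frac{\mathrm{poly}}{\sqrt N},\qquad N\lesssim t\rho+SHL,\qquad \rho\ge\frac N{4K}\ \text{ if }N\ge\sqrt\varepsilon K.\tag{2}
$$

For given $t,i,x,a$, abbreviate $P=P_i^{\pi_t}(x,a)$, $\hat P=\hat P_i(x,a)$ and $m=m_i(x,a)$. Call deviation episode $t$ *$\gamma$-accurate* if, for all $i,x,a$,
$$
|(\hat P-P)[r_i+\bar V_i]|\le\frac\beta m+\frac{\gamma}{H^2}\big(\operatorname{Var}_P(r_i+\bar V_i)+H\big).
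$$

**Lemma 4 (Model error).** *On $\Omega$, for every $W\in[-H,H]^S$ and for $f=r_i+W(x')$ or $f=W(x')$,*
$$
|(\hat P-P)f|\lesssim\sqrt{\frac{SL\operatorname{Var}_Pf}{m}}+\frac{HSL}{m}.
$$
*In particular, every deviation episode is $O(S\varepsilon/\kappa)$-accurate.*

**Lemma 5 (Planning).** *Suppose episode $t$ is $\gamma$-accurate with $\gamma\le1/4$, and write $\pi=\pi_t$. For every agent $i$:*

*(i) $V_i^{\mu,\pi_{-i}}(y)\le\bar V_i(y)+10\gamma$ for every policy $\mu$ and node $y$.*

*(ii) The greedy policy $\nu$ satisfies $\bar V_i(x_1)\le V_i^{\nu,\pi_{-i}}(x_1)+\mathbb E^{\nu,\pi_{-i}}\sum_h\min\{H,\,2\beta/m_i(x_h,\nu(x_h))\}+10\gamma$.*

*(iii) $\mathbb E^\pi|\bar V_i(x_h)-V_i^\pi(x_h)|\le\bar V_i(x_1)-V_i^\pi(x_1)+30\gamma$ for every $h$.*

We next charge the deviators' gains to the potential. For a deviation episode $t$ with nodes $x_1,\dots,x_H$, let
$$
\alpha_{t,h}:=\mathrm{Adv}_{i_t}^{\pi_t}(x_h,\nu_t(x_h)),\qquad \bar\alpha_t:=\sum_h|\alpha_{t,h}|,\qquad \Gamma_t:=\max_i\big(\bar V_i(x_1)-V_i^{\pi_t}(x_1)\big)_+ .
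$$
Let $Y:=\sum_{t=K}^{2K-1}\bar\alpha_t$ be the total for an epoch. We write $\langle\cdot\rangle$ for the expected average over all $JK$ deviation episodes.

**Proposition 1 (Average gap).** *Let $0\le\gamma_t\lesssim S\varepsilon$ be random numbers such that, on $\Omega$, each deviation episode $t$ is $\gamma_t$-accurate. Then*
$$
\langle\operatorname{gap}(\pi_t)\rangle+\langle\Gamma_t\rangle\lesssim\varepsilon+\langle\gamma_t\rangle,\qquad\langle\bar\alpha_t\rangle\le\mathrm{poly}\cdot\sqrt\varepsilon .
$$

Together with Lemma 4, this proves Theorem 1 for $\kappa=S$. The extra factor $S$ comes from a union bound over value functions, which depend on the data. Under shared reward, values change only through the deviators' own advantages, and Proposition 1 says these are small. This removes the factor.

**Lemma 6 (Shared values do not overfit).** *Let the game be cooperative and $\kappa=1$. On $\Omega$, if $\Gamma_t\le\sqrt\varepsilon$ and the epoch has $Y\le\varepsilon^{1/4}K$, then episode $t$ is $O(\varepsilon)$-accurate.*

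## 6 A Matching Lower Bound

**Theorem 2 (Lower bound).** *There are universal constants $c,C>0$ such that the following holds for $S,A\ge2$, $H\ge4$, $\varepsilon\le c$ and $n\ge C\log^2(H/\varepsilon)$. Suppose a learner plays at most $T$ episodes and, in every cooperative game, returns an $\varepsilon$-equilibrium with probability at least $2/3$. Then*
$$
T\ge\frac{c\,H^4SA}{\varepsilon^3\log^{21}(H/\varepsilon)}.
$$

We hide a chain of about $H/\varepsilon$ small improvements at each of about $SH$ nodes. The chains must be operated by few agents. Otherwise a learner could stop each chain at a different agent, leaving every agent with a small total gain. A binary counter has this property.

**Parameters.** Let $L_0=\log_2(H/\varepsilon)$ and $d=\lceil c_1L_0\rceil$, and let $D$ be the largest integer with $2^D\le H/(c_2\varepsilon L_0^7)$. Put
$$
M=2^D-1,\qquad \eta=\frac1{8D},\qquad\theta=\frac1{4000D^2d^3},\qquad q=4^DHA,\qquad Q=\frac{Mq}2 .
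$$
We take $c_1$ large, then $c_2$ large, then $c$ small. Since $D\le L_0$, this ensures $M\ge40$ and
$$
2\cdot4^De^{1-d/8}\le\theta,\qquad QMA^{-d}\le0.01.\tag{3}
$$

**The counter.** Take a complete binary tree with internal levels $1,\dots,D$ and leaves $0,\dots,M$ from left to right. *Vertex $\ell$* is the last common ancestor of leaves $\ell-1$ and $\ell$. It lies on some level $k(\ell)$ and carries a hidden word $w_\ell\in[A]^d$.

Split $Dd$ agents into $D$ registers, so that a joint action is $z=(z_1,\dots,z_D)$ with $z_k\in[A]^d$. We say that $z$ *contains* $w_\ell$ if $z_{k(\ell)}=w_\ell$. Walk down from the root, turning right at vertex $\ell$ exactly when $z$ contains $w_\ell$. If the walk ends at leaf $\lambda$, set
$$
F(z):=\lambda+\eta\,\operatorname{sim}\big(z_{k(\lambda+1)},w_{\lambda+1}\big),
$$
where $\operatorname{sim}$ is the fraction of agreeing coordinates. We call the second term the *hint* and omit it when $\lambda=M$. Reaching leaf $\lambda\ge1$ requires $w_\lambda$, and the hint there points weakly toward $w_{\lambda+1}$.

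**Lemma 7 (Equilibria lie at the last leaf).** *Suppose any two of the words differ in at least $d/4$ coordinates. If no agent can raise $\mathbb EF$ by more than $\theta$ under a product distribution, then $z$ contains $w_M$ with probability greater than $1/2$.*

**Lemma 8 (The last word is hard to find).** *Let the words be independent and uniform, and answer each query $z$ by a Bernoulli variable with mean*
$$
p(z):=\frac{1+2^{-D}F(z)}{2H}\in\Big[\frac1{2H},\frac1H\Big].
$$
*For any adaptive learner, the probability that one of its first $Q$ queries contains $w_M$ is at most $0.02$.*

**Corollary 1 (Minimax rate).** *For a universal $c'$ and all $\varepsilon\in(0,1)$, an $\varepsilon$-equilibrium can be learned with probability $2/3$ from*
$$
\tilde O\big(\kappa\Phi H^3SA/\varepsilon^3+\Phi(SAH)^{c'}\big)
$$
*episodes. Under the conditions of Theorem 2, and for $\varepsilon\le(SAH)^{-c'}$, the minimax sample complexity of cooperative Markov games is $\tilde\Theta(H^4SA/\varepsilon^3)$.*

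## 7 Conclusion

We proved that a team with a shared reward needs $\tilde\Theta(H^4SA/\varepsilon^3)$ episodes to reach an equilibrium. Adding agents costs only logarithmic factors, because one agent's deviations can serve as on-policy data for all the others. The factor $H/\varepsilon$ over single-agent learning is unavoidable, because a small team can encode a long sequence of hidden improvements.

**Limitations.** The two bounds match only below an inverse-polynomial accuracy, and we have not optimized that threshold or the logarithms. For general potential games the rate is not settled: with $\Phi=H$ our bounds differ by a factor $S$, and our lower bound does not grow with larger $\Phi$. The algorithm needs a coordinator, and both theorems concern Markov output policies.

## A Proofs of Main Results

### A.1 Proof of Lemma 1

The identity holds at $t=0$. A visit to $x$ during the first $K$ episodes adds $\pi_0(\cdot\mid x)$ to both sides. Now suppose a deviation episode visits $x$, and let $\delta$ be the point mass at $\nu_t(x)$. By induction the left side becomes
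$$
N_t\,\pi_{t,i}\otimes\pi_{t,-i}+\delta\otimes\pi_{t,-i}=(N_t\pi_{t,i}+\delta)\otimes\pi_{t,-i}=N_{t+1}\pi_{t+1},
$$
where $i=i_t$ and everything is evaluated at $x$. ∎

### A.2 Proof of Lemma 2

Let $B(\pi):=\sum_{x,i,a}\log(A\pi_i(a\mid x))$. By concavity $B\le0$, and $B=0$ at the uniform policy.

An update at $x$ adds one to a single count $m$ of the deviator $i$. It changes neither the deviator's other counts nor the other agents' policies. Since $\sum_a\log m_i(x,a)=A\log N(x)+\sum_a\log\pi_i(a\mid x)$, we get
$$
\log(1+1/m)=A\log(1+1/N(x))+(\text{change in }B).
$$
The policy carries over between epochs, so the changes in $B$ telescope to at most zero. The first terms sum to at most $A\log(2K+1)$ for each node and epoch. ∎

### A.3 The event $\Omega$

Let $f$ be a function of a transition, that is, of its node, joint action, rewards and next node. Let $\hat{\mathcal S}_tf$ be the sum of $f$ over the transitions in the first $t$ episodes of an epoch. Let $\mathcal S_tf$ be the same sum with each term replaced by its conditional mean just before the joint action is drawn. Put $\mathcal M_tf:=\hat{\mathcal S}_tf-\mathcal S_tf$.

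By Lemma 1, simultaneously for all $f$ that do not vary with the episode,
$$
\mathcal S_tf=\sum_xN_t(x)\,\mathbb E^{\pi_t}[f\mid x]-\sum_x\mathbb E^{\pi_0}[f\mid x].\tag{4}
$$

Write $\mathbf 1_{ixa}$ for the indicator that a transition starts at $x$ and agent $i$ plays $a$. With $|c|\le2H$, consider three families, each with at most $k$ real parameters.

- **$k=1$:** the functions $\mathbf 1_{ixa}$, $\ \mathbf 1_{ixa}\mathbf 1\{x'=y\}$ and $\mathbf 1_{ixa}(r_i+V_i^{\pi_\tau}(x')-c)$. The last uses $\pi_\tau$ in episode $\tau$, so it is predictable.
- **$k=S+1$:** the functions $\mathbf 1_{ixa}(r_i+W(x')-c)$ and $\mathbf 1_{ixa}(W(x')-c)$, for $W\in[-H,H]^S$.
- **$k=SH$:** the functions $u+W(x')-W(x)$ and $(u+W(x'))^2-W(x)^2$. Here $x$ is the transition's own node, $W$ maps nodes to $[0,1]$ and vanishes after step $H$, and $u$ is $r_i/H$ or $\mathbf 1\{x=y\}$.

Let $\Omega$ be the event that, for all epochs, all $t\le 2K$ and all these $f$,
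$$
|\mathcal M_tf|\lesssim\sqrt{kL\,\mathcal S_tf^2}+bkL.\tag{5}
$$
Here $b\ge1$ bounds $|f|$. It is $O(1)$ for the indicators and the third family, and $O(H)$ otherwise.

We use Freedman's inequality in the form of [17]. If martingale differences satisfy $X_j\le R$ and $0<\xi\le1/R$, then with probability at least $1-\delta$,
$$
\sum_jX_j\le\xi\sum_j\mathbb E[X_j^2\mid\text{past}]+\frac{\log(1/\delta)}{\xi}.
$$
Apply it to both signs, to $O(L)$ dyadic values of $\xi\le1/(2b)$, and to a parameter grid of mesh $(KH)^{-2}$. Including epochs, times and discrete indices, there are $e^{O(kL)}$ cases. Rounding to the grid changes $\mathcal M_tf$ and $\mathcal S_tf^2$ by $O(1)$. Optimizing $\xi$ gives (5), with $\Pr(\Omega)\ge1-\varepsilon^2$.

### A.4 Proof of Lemma 3

Let $u$ be $r_i/H$ or $\mathbf 1\{x=y\}$, and let $W(x)\in[0,1]$ be the expected remaining sum of $u$ under $\pi_t$. Put
$$
f=u+W(x')-W(x),\quad g=(u+W(x'))^2-W(x)^2,\quad R=\hat{\mathcal S}_tu,\quad U=\sum_xN_t(x)\mathbb E^{\pi_t}[f^2\mid x].
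$$

*Step 1: bound the variance.* We have $\mathbb E^{\pi_t}[f\mid x]=0$, $\ \mathbb E^{\pi_t}[g\mid x]=\mathbb E^{\pi_t}[f^2\mid x]$ and $|g|\le3|f|$. Hence (4) gives
$$
|\mathcal S_tf|\lesssim SH,\qquad\mathcal S_tf^2\le U,\qquad\mathcal S_tg\ge U-O(SH),\qquad\mathcal S_tg^2\le9U.
$$
Telescoping $W^2$ along each episode gives $\hat{\mathcal S}_tg\le3R$. Applying (5) to $g$ yields $U\lesssim R+\sqrt{SHL\,U}+SHL$, and so $U\lesssim R+SHL$.

*Step 2: bound the error.* Telescoping also gives $\hat{\mathcal S}_tf=R-tW(x_1)$. Applying (5) to $f$ yields
$$
|R-tW(x_1)|\lesssim\sqrt{SHL\,R}+SHL .
$$
For $u=r_i/H$ we have $R\le t$, so $|\bar G_i-V_i^{\pi_t}(x_1)|\lesssim\sqrt{H^3SL/K}\le\varepsilon$. For $u=\mathbf 1\{x=y\}$ we have $R=N_t(y)-1$ and $W(x_1)=\rho^{\pi_t}(y)$. ∎

### A.5 Proof of Lemma 4

If $m$ is at most a large constant times $L$, the bound is trivial, because the left side is $O(H)$. Otherwise (4) and (5) show that the sample count $\hat{\mathcal S}_t\mathbf 1_{ixa}$ is at least $m/2$.

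Let $f^\circ=\mathbf 1_{ixa}(f-Pf)$. By (4), $|\mathcal S_tf^\circ|\lesssim H$ and $\mathcal S_t(f^\circ)^2\le m\operatorname{Var}_Pf$. Since $\hat{\mathcal S}_tf^\circ$ equals the sample count times $(\hat P-P)f$,
$$
|(\hat P-P)f|\lesssim\frac{|\mathcal M_tf^\circ|+H}{m}.\tag{6}
$$
Now (5) gives the first claim. By AM–GM and $HSL\ll\beta$, that bound is at most $\beta/m+O(SL/\beta)\operatorname{Var}_Pf$. The second claim follows because $SL/\beta=S\varepsilon/(\kappa H^2)$. ∎

### A.6 Proof of Lemma 5

Drop the index $i$, and keep the other agents at $\pi_{-i}$. For each $(x,a)$ define
$$
\zeta=\bar V(x)-P[r+\bar V],\qquad v=\operatorname{Var}_P(r+\bar V),\qquad e=\frac{\gamma(v+H)}{H^2}.
$$
Accuracy and $P[r+\bar V]\le H-h+1$ give $\zeta\ge-e$ for every action. For the greedy action they give $\zeta\le\min\{H,2\beta/m\}+e$. Along any policy $\mu$ started at any node $y$,
$$
\mathbb E\sum_h\zeta=\bar V(y)-V^\mu(y)\le H.\tag{7}
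$$

*Step 1: total variance.* We have
$$
v=P[(r+\bar V)^2]-(\bar V(x)-\zeta)^2\le2H+P[\bar V^2]-\bar V(x)^2+2H\zeta_+ .
$$
Sum along $\mu$, and use $\zeta_+\le\zeta+e$ together with (7). This gives $\mathbb E\sum v\le4H^2+2H\,\mathbb E\sum e$. Hence $\mathbb E\sum e\le5\gamma+\frac12\mathbb E\sum e$, that is, $\mathbb E\sum e\le10\gamma$.

*Step 2: consequences.* Parts (i) and (ii) follow from (7) and the two bounds on $\zeta$. For (iii), telescope along $\pi$ up to step $h$:
$$
\mathbb E^\pi(\bar V-V^\pi)(x_h)=(\bar V-V^\pi)(x_1)-\mathbb E^\pi\sum_{h'<h}\zeta\le(\bar V-V^\pi)(x_1)+10\gamma .
$$
By (i), $\bar V-V^\pi\ge-10\gamma$ everywhere, so taking absolute values adds at most $20\gamma$. ∎

### A.7 Proof of Proposition 1

The per-episode quantities averaged below are $O(H^2)$. The complement of $\Omega$ therefore contributes $O(H^2\varepsilon^2)\lesssim\varepsilon$ to each average.

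*Step 1: the deviator's gain controls the gap.* Let $g_t=V_{i_t}^{\sigma_t}(x_1)-V_{i_t}^{\pi_t}(x_1)$, and let $b_t$ be the expected bonus sum in Lemma 5(ii) for $i_t$. By Lemma 3, $i_t$ maximizes $\bar V_i(x_1)-V_i^{\pi_t}(x_1)$ up to $O(\varepsilon)$. By Lemma 5(i), this maximum is at least $\operatorname{gap}(\pi_t)-10\gamma_t\ge-10\gamma_t$. Combining with Lemma 5(ii), on $\Omega$,
$$
\operatorname{gap}(\pi_t)\le\Gamma_t+10\gamma_t,\qquad 0\le\Gamma_t\le g_t+b_t+O(\gamma_t+\varepsilon).\tag{8}
$$
Since $\min\{H,2\beta/m\}\le3\beta\log(1+1/m)$, Lemma 2 gives $\langle b_t\rangle\lesssim\beta SAHL/K\le\varepsilon$.

*Step 2: the potential controls the gains.* Only agent $i_t$ changes its policy after episode $t$. By (1),
$$
\varphi(\pi_{t+1})-\varphi(\pi_t)=\sum_h\frac{\rho^{\pi_{t+1}}(x_h)}{N_{t+1}(x_h)}\,\alpha_{t,h}.
$$
On $\Omega$, the first bound in (2) then gives
$$
\frac1{t+1}\sum_h\alpha_{t,h}\le\varphi(\pi_{t+1})-\varphi(\pi_t)+\frac{\mathrm{poly}}K\sum_h\frac{|\alpha_{t,h}|}{\sqrt{N_{t+1}(x_h)}}.
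$$
In one epoch, $\sum_{t,h}1/N_{t+1}(x_h)\lesssim SHL$ and $\sum_{t,h}\alpha_{t,h}^2\le HY$. By Cauchy–Schwarz,
$$
\sum_{t,h}\frac{|\alpha_{t,h}|}{\sqrt{N_{t+1}(x_h)}}\le\mathrm{poly}\cdot\sqrt Y.\tag{9}
$$
By (1), the conditional mean of $\sum_h\alpha_{t,h}$ given the earlier episodes is $g_t$. Sum over all epochs, take expectations, and use Jensen's inequality and $K^{-1/2}\le\varepsilon$:
$$
\Big\langle\frac K{t+1}\,g_t\Big\rangle\le\frac\Phi J+O(\varepsilon)+\mathrm{poly}\cdot\varepsilon\sqrt{\langle\bar\alpha_t\rangle}.
$$
Multiplying (8) by $K/(t+1)\in[\frac12,1]$ and averaging now gives
$$
\langle\operatorname{gap}(\pi_t)\rangle+\langle\Gamma_t\rangle\lesssim\varepsilon+\langle\gamma_t\rangle+\mathrm{poly}\cdot\varepsilon\sqrt{\langle\bar\alpha_t\rangle}.\tag{10}
$$

*Step 3: the advantages are small.* Since $\bar\alpha_t\le H^2$, (10) gives $\langle\operatorname{gap}(\pi_t)\rangle\le\mathrm{poly}\cdot\varepsilon$. Also, (8) gives $\langle-g_t\rangle\le\mathrm{poly}\cdot\varepsilon$.

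A deviation at the single node $x_h$ shows that $\rho^{\pi_t}(x_h)\alpha_{t,h}\le\operatorname{gap}(\pi_t)$. If $N_t(x_h)\ge\sqrt\varepsilon K$, then (2) yields $\alpha_{t,h}\le4\operatorname{gap}(\pi_t)/\sqrt\varepsilon$. An epoch has at most $SH\sqrt\varepsilon K$ other visits, and each has $\alpha_{t,h}\le H$. Using $|\alpha|=2\alpha_+-\alpha$,
$$
\langle\bar\alpha_t\rangle\le2SH^2\sqrt\varepsilon+\frac{8H}{\sqrt\varepsilon}\langle\operatorname{gap}(\pi_t)\rangle+\langle-g_t\rangle+O(\varepsilon)\le\mathrm{poly}\cdot\sqrt\varepsilon .
$$
The last term of (10) is therefore at most $\mathrm{poly}\cdot\varepsilon^{5/4}\le\varepsilon$. ∎

### A.8 Proof of Lemma 6

Write $r$ for the shared reward and $V_\tau$ for the shared value function of $\pi_\tau$. Fix $i,x,a$.

If $m\le\varepsilon^{1/4}K$, Lemma 4 bounds the error by $\mathrm{poly}\cdot\varepsilon^{-7/8}/m\le\beta/m$, which suffices. So assume $m>\varepsilon^{1/4}K$, and split $r+\bar V_i=(r+V_t)+(\bar V_i-V_t)$.

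*Step 1: the optimistic remainder.* By (2), $\rho^{\pi_t}(x)\pi_{t,i}(a\mid x)\ge m/(4K)\ge\varepsilon^{1/4}/4$. Apply Lemma 5(iii) at the step after $x$, with the accuracy from Lemma 4:
$$
\operatorname{Var}_P(\bar V_i-V_t)\le H\,P|\bar V_i-V_t|\le4H\varepsilon^{-1/4}\big(\Gamma_t+O(S\varepsilon)\big)\le1/S .
$$
Lemma 4 then gives $|(\hat P-P)[\bar V_i-V_t]|\lesssim\sqrt{L/m}+HSL/m$.

*Step 2: the movement of the values.* Let $\Delta_j=V_{j+1}-V_j$, which vanishes for $j<K$. For $j\ge K$, let $x_h$ be the nodes of episode $j$, and let $p_h(y)$ be the probability of reaching $x_h$ from $y$ under $\pi_{j+1}$. The value function is the deviator's own, so (1) gives
$$
|\Delta_j(y)|\le\sum_h\frac{p_h(y)\,|\alpha_{j,h}|}{N_{j+1}(x_h)}.
$$
Since $\rho^{\pi_{j+1}}(y)p_h(y)\le\rho^{\pi_{j+1}}(x_h)$, the first two bounds in (2) give $N_{j+1}(y)p_h(y)\le\mathrm{poly}\cdot N_{j+1}(x_h)$. Together with $p_h\le\sqrt{p_h}$ and (9), this yields
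$$
\sum_{j,y}N_{j+1}(y)|\Delta_j(y)|\le\mathrm{poly}\cdot Y,\qquad\sum_{j,y}\sqrt{N_{j+1}(y)}\,|\Delta_j(y)|\le\mathrm{poly}\cdot\sqrt Y.\tag{11}
$$

*Step 3: summation by parts.* Let $c=P[r+V_t]$ and $f^\circ=\mathbf 1_{ixa}(r+V_t(x')-c)$. Let $\tilde f$ equal $\mathbf 1_{ixa}(r+V_\tau(x')-c)$ in episode $\tau$, and put $\psi_y=\mathbf 1_{ixa}\mathbf 1\{x'=y\}$. Since $V_t-V_\tau=\sum_{\tau\le j<t}\Delta_j$,
$$
\mathcal M_tf^\circ=\mathcal M_t\tilde f+\sum_{j<t}\sum_y\Delta_j(y)\,\mathcal M_{j+1}\psi_y .
$$
We have $\hat{\mathcal S}_{j+1}\psi_y\le N_{j+1}(y)$. So (5) gives $\mathcal S_{j+1}\psi_y\lesssim LN_{j+1}(y)$ and $|\mathcal M_{j+1}\psi_y|\lesssim L\sqrt{N_{j+1}(y)}$. By (11), the double sum is at most $\mathrm{poly}\cdot\sqrt Y$ in absolute value.

For the first term, $(V_t-V_\tau)^2\le H\sum_{\tau\le j<t}|\Delta_j|$ gives
$$
\mathcal S_t\tilde f^2\le2\mathcal S_t(f^\circ)^2+2H\sum_{j,y}|\Delta_j(y)|\,\mathcal S_{j+1}\psi_y\le2m\operatorname{Var}_P(r+V_t)+\mathrm{poly}\cdot Y.
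$$
The function $\tilde f$ belongs to the family with $k=1$. Hence (5) and (6) give
$$
|(\hat P-P)[r+V_t]|\lesssim\sqrt{\frac{L\operatorname{Var}_P(r+V_t)}m}+\frac{\mathrm{poly}\cdot(1+\sqrt Y)}m .
$$

*Step 4: combine.* Let $v=\operatorname{Var}_P(r+\bar V_i)$. By Step 1, $\operatorname{Var}_P(r+V_t)\le2v+2$. Also $\mathrm{poly}\cdot(1+\sqrt Y)\le\mathrm{poly}\cdot\varepsilon^{-7/8}\ll\beta$. The total error is therefore at most
$$
O\Big(\sqrt{\frac{L(v+1)}m}\Big)+\frac\beta{2m}\le\frac\beta m+O\Big(\frac L\beta\Big)(v+1).
$$
Since $L/\beta=\varepsilon/H^2$, the episode is $O(\varepsilon)$-accurate. ∎

### A.9 Proof of Theorem 1

The algorithm plays $2JK$ episodes, and the expected gap of its output is $\langle\operatorname{gap}(\pi_t)\rangle$. For $\kappa=S$, Lemma 4 and Proposition 1 finish the proof.

For $\kappa=1$ they give $\langle\Gamma_t\rangle\lesssim S\varepsilon$ and $\langle\bar\alpha_t\rangle\le\mathrm{poly}\cdot\sqrt\varepsilon$. By Markov's inequality, the conditions on $\Gamma_t$ and $Y$ in Lemma 6 fail for an expected fraction at most $\mathrm{poly}\cdot\varepsilon^{1/4}$ of the deviation episodes. Take $\gamma_t=O(S\varepsilon)$ on those episodes and $\gamma_t=O(\varepsilon)$ on the rest. Proposition 1 uses $\gamma_t$ only pathwise, so it may depend on the whole epoch. Then $\langle\gamma_t\rangle\lesssim\varepsilon$, and a second application of Proposition 1 gives the claim. ∎

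### A.10 Proof of Lemma 7

*Step 1: keep one word per level.* For a word $w$ on level $k$, let $\operatorname{mis}(w)=\sum_j\Pr(z_{k,j}\ne w_j)$. Two words on the same level satisfy $\operatorname{mis}(w)+\operatorname{mis}(w')\ge d/4$. So each level has at most one vertex whose word has $\operatorname{mis}(w)<d/8$. Call that vertex *live*.

Any other word is contained in $z$ with probability at most $e^{1-d/8}$, even after one agent deviates. Define $\lambda'$ and $F'$ by always turning left at vertices that are not live. By (3), no agent can raise $\mathbb EF'$ by more than $2\theta$.

Let $X_k$ indicate that $z_k$ equals the live word of level $k$, with $X_k=0$ if there is none. These indicators are independent, and $\lambda'$ is a nondecreasing function of them. We use the following notation.

- $p_k=\mathbb EX_k$ and $\bar p_k=\min\{p_k,1-p_k\}$.
- $I_k$ is the expected increase in $\lambda'$ when $X_k$ is changed from 0 to 1.
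- $\ell^*$ is the leaf reached when each $X_k$ takes its more likely value (zero in a tie), and $\chi=\Pr(\lambda'\ne\ell^*)$.
- $\mathcal K$ is the set of levels on which the path to $\ell^*$ meets a live vertex.

Then $\lambda'=\ell^*$ exactly when all $X_k$ with $k\in\mathcal K$ take their more likely values.

*Step 2: the leaf is concentrated.* Fix $k\in\mathcal K$, and let agent $j$ of register $k$ switch to its letter of the live word. The leaf cannot fall. If it rises, $F'$ rises by at least half as much. If it stays, the hint falls by at most $\eta/d$. The hint does not fall at $\ell^*$: if that hint reads register $k$, then vertex $\ell^*+1$ is the live vertex of level $k$.

Summed over $j$, the probabilities of turning $X_k$ on total at least $p_k(1-p_k)\ge\bar p_k/2$. Adding the $d$ equilibrium conditions gives
$$
\tfrac14\bar p_kI_k-\eta\chi\le2d\theta .
$$
The walk reaches the live vertex of level $k$ with probability at most $I_k$, because turning right there strictly raises the leaf. Considering its first departure from the path to $\ell^*$ gives
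$$
\chi\le\sum_{k\in\mathcal K}\bar p_kI_k\le8Dd\theta+\chi/2 .
$$
So $\chi$ and the middle sum are both at most $16Dd\theta<1/2$.

Now reset the indicators in $\mathcal K$ to their more likely values, one at a time. Fixing the earlier indicators amounts to conditioning on an event of probability at least $1-\chi$. Resetting $X_k$ therefore moves the leaf by at most $\bar p_kI_k/(1-\chi)$ in expectation. Hence
$$
\mathbb E|\lambda'-\ell^*|\le32Dd\theta .
$$

*Step 3: it is the last leaf.* Suppose $\ell^*<M$. Let $w$ and $k$ be the word and level of vertex $\ell^*+1$. The path to $\ell^*$ turns left there, so $\operatorname{mis}(w)\ge1/2$ whether or not that vertex is live. Let agent $j$ of register $k$ switch to $w_j$.

Let $\mathcal E$ be the event that the indicators in $\mathcal K\setminus\{k\}$ take their more likely values. It is independent of $z_k$ and has probability at least $1/2$. On $\mathcal E$, the switch raises $F'$ by at least $\eta/d$ whenever $z_{k,j}\ne w_j$.

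Off $\mathcal E$ we have $\lambda'\ne\ell^*$. The leaf can fall only if the walk passes through another vertex of level $k$, and it then falls by at most $2^{D-k+1}$. In that case $\lambda'$ lies outside the subtree of vertex $\ell^*+1$, while $\ell^*$ lies at the middle of that subtree. So $|\lambda'-\ell^*|\ge2^{D-k}$. Including the hint, the loss off $\mathcal E$ is at most $3|\lambda'-\ell^*|$.

Summing over $j$,
$$
\frac\eta{4d}-96Dd^2\theta\le2d\theta,
$$
which is false for our $\eta$ and $\theta$. So $\ell^*=M$, and $z$ contains $w_M$ with probability at least $1-\chi>1/2$. ∎

### A.11 Proof of Lemma 8

*Step 1: words are found in order.* Define a modified oracle with a pointer $\ell$, initially 0. If a query contains $w_{\ell+1}$, the pointer advances by one. The oracle then answers using the walk that turns left at every vertex numbered above the pointer.

With the pointer at $\ell$, this walk ends at a leaf at most $\ell$. The history is therefore independent of $w_{\ell+2},\dots,w_M$. The two oracles agree until a query contains one of those words. Within $Q$ queries, this has probability at most $QMA^{-d}\le0.01$. If it does not happen, a query containing $w_M$ brings the pointer to $M$.

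*Step 2: each word takes $q$ queries.* Condition on $w_1,\dots,w_\ell$ and on the history up to the moment the pointer becomes $\ell$, before that query is answered. The word $w=w_{\ell+1}$ is still uniform.

Let $\mathbb P_w$ be the law of the next $q$ answers with the pointer frozen. Freezing changes nothing before a query contains $w$. Let $\mathbb P_0$ be the same law with the hint for $w$ deleted; it does not depend on $w$.

Bernoulli laws satisfy $\mathrm{KL}(p\,\|\,p')\le(p-p')^2/(p'(1-p'))$. One answer thus contributes at most $4^{-D}\eta^2\operatorname{sim}^2/H$ to the divergence. For a query independent of $w$ we have $\mathbb E_w\operatorname{sim}^2\le\mathbb E_w\operatorname{sim}=1/A$. By the chain rule,
$$
\mathbb E_w\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)\le\frac{q\,4^{-D}\eta^2}{HA}=\eta^2\le\frac1{64}.
$$
By Pinsker's inequality, one of the next $q$ queries contains $w$ with probability at most $qA^{-d}+\sqrt{1/128}<1/4$.

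*Step 3: add the stages.* Given the past, each of the $M$ advances takes more than $q$ queries with probability at least $3/4$. Finishing within $Q=Mq/2$ queries requires that at most half of them do. By Hoeffding's inequality this has probability at most $e^{-M/8}\le0.01$. ∎

### A.12 Proof of Theorem 2

*Step 1: the game.* One state is absorbing and pays reward 1 at every step. The other $S-1$ states pay nothing, and the episode starts in one of them. Call their nodes at steps $2,\dots,\lfloor H/2\rfloor$ *active*. There are at least $(S-1)H/5$ active nodes.

Each active node has its own counter with independent uniform words. The same $Dd\lesssim L_0^2$ agents operate all the counters, and any further agents have no effect. At an active node, joint action $z$ leads to the absorbing state with probability $p(z)$. Every other transition from a nonabsorbing state goes to a uniformly random nonabsorbing state.

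*Step 2: most counters are unfinished.* Suppose $T\le(S-1)Q/100$. Call an active node *finished* if, under the output policy at that node, no agent can raise its $\mathbb EF$ by more than $\theta$. By Lemma 7, a finished node falls under one of three cases.

- Two of its words differ in fewer than $d/4$ coordinates. By Hoeffding's inequality and (3), this has probability at most $M^2e^{-d/8}\le0.01$.
- It was visited at least $Q$ times. The expected number of visits is at most $T/(S-1)$, so this has probability at most $0.01$.
- It was visited fewer than $Q$ times, and the most likely joint action of the output policy contains $w_M$. Simulate the other nodes, and count that action as one more query. By Lemma 8, this has probability at most $0.02$.

By Markov's inequality, at least half of the active nodes are unfinished with probability at least $0.92$.

*Step 3: one agent gains more than $\varepsilon$.* On that event, some single agent can raise $\mathbb EF$ by $\theta$ at a fraction at least $1/(2Dd)$ of the active nodes.

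Under any policy, the probability of absorption from a nonabsorbing node is at most $1/2$. So every active node is visited with probability at least $1/(2(S-1))$. For the same reason, absorption at an active step $h$ raises the continuation value by at least $(H-h)/2\ge H/4$. Each local deviation therefore has advantage at least $2^{-D}\theta/8$. By (1), making all of them gains at least
$$
\frac{(S-1)H}{5}\cdot\frac1{2Dd}\cdot\frac1{2(S-1)}\cdot\frac{2^{-D}\theta}8=\frac{H\,2^{-D}}{640000\,D^3d^4}>\varepsilon,
$$
provided $c_2$ is large compared with $c_1^4$.

For some choice of the words, the learner thus succeeds with probability at most $0.08$. A successful learner must have
$$
T>\frac{(S-1)Q}{100}\gtrsim SAH\,8^D\gtrsim\frac{H^4SA}{\varepsilon^3L_0^{21}}.\qquad∎
$$

### A.13 Proof of Corollary 1

Run Algorithm 1 with accuracy $\min\{\varepsilon/C',\ (SAH\log(3n\Phi))^{-C'}\}$. For a large universal $C'$, this accuracy meets the condition of Theorem 1, and the expected gap is at most $\varepsilon/3$. Markov's inequality gives the upper bound.

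For cooperative games, $\kappa=1$ and $\Phi=H$, and the first term dominates when $\varepsilon\le(SAH)^{-c'}$. Theorem 2 gives the matching lower bound. ∎
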